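# Online Generation Scheduling for Microgrids with Look-Ahead: Improved Deterministic Ratios and a Range of Exact Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid must decide online when a generator is worth its startup cost. Lu, Tu, Chau, Chen and Lin found the best deterministic competitive ratio when no forecast is available. With an exact look-ahead window, the best previous guarantee, due to Menati, Chau and Chen, does not match their lower bound.

We give a deterministic algorithm, tCHASE, for identical fast-responding generators. Let $\rho$ and $\alpha$ be the marginal and full-load unit costs of local generation, relative to the highest external price. Let $w$ be the cost of idling for one window, relative to the startup cost. For every $w>0$, tCHASE strictly improves the previous guarantee whenever that guarantee is below the trivial ratio $1/\alpha$. In continuous time, it is exactly optimal among deterministic algorithms whenever the optimal ratio lies in $[2-\rho,1/\alpha)$. This holds, for example, if $\alpha\le 1/3$ and $w<1/6$. As $w\to\infty$, it attains the optimal expansion $1+(1-\rho)/(2w)+O(w^{-2})$, which halves the previous excess over 1. The exact optimum below $2-\rho$ remains open.

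## 1 Introduction

A microgrid can buy electricity and heat or produce them with its own generators. Local production is cheaper when demand and prices are high, but each startup is costly, and renewable supply makes net demand hard to predict far ahead.

Lu et al. [1] studied this problem through competitive analysis. Their algorithm CHASE has ratio $\min\{3-2\alpha,1/\alpha\}$. This is optimal among deterministic algorithms without look-ahead as the slot length vanishes. They also gave a version, $\mathsf{CHASE}^{\rm lk}$, that uses a look-ahead window.

Menati et al. [2] improved the look-ahead guarantee with CHASEpp and proved a lower bound. To our knowledge these are the best previous deterministic bounds. They do not meet, so the value of a forecast has remained unknown.

### 1.1 Our Contributions

All results concern identical fast-responding generators, exact forecasts and deterministic algorithms. Let $c^*$ be the optimal ratio in continuous time.

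1. In Sec. 3.2 we design tCHASE and prove an explicit guarantee $R$. It is strictly below the guarantees of [1] and [2] whenever they are below $1/\alpha$.

2. In Sec. 3.3 we prove that tCHASE attains $c^*$ exactly if $2-\rho\le c^*<1/\alpha$. For each $\alpha<1/2$, this covers all sufficiently short windows. In this range $c^*$ can be computed to any accuracy.

3. Sec. 3.3 also gives an explicit test for whether a ratio $c\ge2-\rho$ is achievable at every generator capacity $L$. For $\rho<1/2$ and $w\to0$, it yields
$$\sup_L c^*=3-2\rho-2(1-\rho)\,w\log_2(1/w)+O(w).$$
The earlier bounds gain only $O(w)$ from a short window.

4. In Sec. 3.4 we show that, for fixed $\rho$ and $\alpha$, both $c^*$ and $R$ equal $1+(1-\rho)/(2w)+O(w^{-2})$ as $w\to\infty$. The excess over 1 is asymptotically twice as large in [2] and four times as large in [1].

In Sec. 4 we extend the results to any number of generators. The upper bounds hold for every slot length, and the lower bounds hold as the slot length vanishes. We do not determine $c^*$ exactly when $c^*<2-\rho$.

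## 2 Problem Formulation

### 2.1 Model

We use the fast-responding model of [1]. The inputs are the net electricity demand $a(t)\ge0$, the heat demand $h(t)\ge0$ and the grid price $p(t)\in[0,P_{\max}]$. External heat costs $c_g$ per unit.

There are $N$ identical generators of capacity $L$, initially off. Each costs $\beta>0$ to start, $c_m>0$ per unit time while on, and $c_o$ per unit of output. A unit of output also provides $\eta$ units of heat. There are no ramping limits or minimum on/off periods.

The look-ahead window has length $\omega>0$. With $P=P_{\max}+\eta c_g$, put
$$\rho=\frac{c_o}{P},\qquad \alpha=\frac{c_o+c_m/L}{P},\qquad w=\frac{\omega c_m}{\beta}.$$
As in [1], we assume $\alpha<1$. We choose the unit of money so that $c_m=1$, and write
$$M=LP=\frac1{\alpha-\rho},\qquad D=(1-\rho)M-1=(1-\alpha)M.$$

### 2.2 Problem Definition

Sec. 4 reduces the model to the following problem.

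**SP.** The input is a function $z(t)\in[0,M]$. One generator pays at rate $z(t)$ while off and at rate $1+\rho z(t)$ while on. Each startup costs $\beta$.

The saving from being on is $\delta(t)=(1-\rho)z(t)-1\in[-1,D]$.

Inputs and schedules are right-continuous step functions with finitely many steps in bounded time. The input vanishes after a horizon that is not announced. An online algorithm chooses its state at time $t$ from the input on $[0,t+\omega)$.

An algorithm is *$c$-competitive* if its cost is at most $c$ times the offline optimum OPT on every input. The infimum of such $c$ over deterministic algorithms is $c^*$. Since $1+\rho z\ge\alpha z$, staying off shows that $c^*\le1/\alpha$.

A target ratio $c\in(1,1/\alpha)$ determines the quantities in Table 1.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $\varepsilon$ | $c-1$ | $\sigma$ | $\varepsilon/(1-c\rho)$ |
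| $\mu$ | $\varepsilon/(1-\rho)$ | $\theta$ | $(1-c\rho)/(1-\rho)$ |
| $m$ | $\varepsilon/(1-\alpha)$ | $k$ | $\omega\min\{1,\mu\}$ |

*Table 1: Quantities that depend on the target.*

Direct calculation gives
$$0<\theta=c-\mu\le1,\quad \theta\sigma=\mu,\quad \theta(1+\sigma)=c,\quad \mu(1+1/D)=m<c,\quad k\le\sigma\omega,\quad \sigma<D. \tag{1}$$

## 3 Single Generator Case

### 3.1 Offline Structure

Fix a time origin. The costs of staying off and staying on, without startups, and their difference are
$$Z(t)=\int_0^t z,\qquad C(t)=t+\rho Z(t),\qquad S(t)=Z(t)-C(t).$$
Define also
$$U(t)=\Big[\max_{u\le t}S(u)-\beta\Big]^+,\qquad H=S-U,\qquad J=Z-U=C+H.$$

Thus $J(t)$ is the least cost on $[0,t]$ among schedules that are never on or are on during one initial interval. It is nondecreasing, and $J\le\beta+C$. The function $H$ is at most $\beta$ and falls at rate at most 1. The function $U$ grows only while $H=\beta$.

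We will also use
$$Q(t)=Z(t)-cC(t)=(1-c\rho)Z(t)-ct=\theta\,(S(t)-\sigma t),\qquad S=Q+\varepsilon C. \tag{2}$$

We divide time into *phases*. When no phase is open, one opens as soon as $\delta>0$, and the time origin is reset to that moment. Its *natural end* $E$ is the first $t>0$ with $H(t)=0$. Up to $E$, the function $H-\beta$ is the capped cost difference $\Delta$ of [1], started afresh. An algorithm may close the phase at any time $\ell\in(0,E]$.

**Lemma 1.** *An algorithm is $c$-competitive if it is off between phases and pays at most $cC(\ell)$ in each phase closed at time $\ell$.*

*Proof.* Charge the offline schedule $\beta$ at each shutdown instead of each startup. This leaves its total cost unchanged. Between phases $\delta\le0$, so it pays at least as much as the algorithm.

In a phase, its running cost is $C(\ell)$ plus $S(v)-S(u)$ for each maximal off-interval $[u,v)$. Since $H(v)\ge0$, we have $S(v)\ge U(v)\ge\max\{0,S(u)-\beta\}$. An interval with $u=0$ therefore contributes at least 0. Any other interval contributes at least $-\beta$ and begins with a shutdown. So the offline schedule pays at least $C(\ell)$. ∎

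### 3.2 Our Proposed Online Algorithm tCHASE

CHASEpp and $\mathsf{CHASE}^{\rm lk}$ start the generator only after the window shows that the offline optimum does so. Our algorithm instead fixes a target $c$ and acts once it can guarantee the inequality in Lemma 1. This can happen while the offline decision is still undetermined.

**Algorithm 1: tCHASE$(c)$.** Stay off between phases. At time $t$ of a phase, let $s=t+\omega$. Stay off until one of the following rules applies, then execute the first applicable rule.

1. **Finish.** If $E\le s$, follow a cheapest schedule on $[t,E]$ and close the phase at $E$.
2. **Close.** If $Z(t)$ plus the cost of a cheapest schedule on $[t,s]$ is at most $cC(s)$, follow that schedule and close the phase at $s$.
3. **Commit.** If
$$S(t)+\beta-\min\{H(s),k\}\le\varepsilon J(s), \tag{3}$$
turn on and stay on until $E$ becomes visible, at time $E-\omega$. Then follow a cheapest schedule up to $E$ and close the phase.

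Each cheapest schedule starts from the current state and includes startup costs. The generator is switched off when a phase closes.

The left side of (3) accounts for the savings already missed and for the risk of shutting down late. The right side is the excess cost that the visible input already permits.

**Theorem 1.** *Let $1<c<1/\alpha$. Then tCHASE$(c)$ is $c$-competitive under any one of the following conditions.*

**(A)** $k+c\sigma\omega\ge\beta$.

**(B)** *For some $t_0\ge0$, the sequences*
$$t_j=t_0+j\omega,\qquad Z_0=Mt_0,\qquad \varepsilon Z_{j+1}=\beta-k+(1-\rho)Z_j-t_j \tag{4}$$
*satisfy, for all $j\ge0$,*
$$q_j:=(1-c\rho)Z_j-ct_j\ \le\ r:=(c-2)\beta+k+c\alpha\sigma\omega .$$

**(C)** *With $\bar m=\max\{1,m\}$,*
$$\Phi(c):=\bar m+w\Big(\min\{1,\mu\}+\frac{c\sigma}{\bar m}\Big)\ge2 .$$

*Proof.* See Appendix A. ∎

Since $c\sigma/\bar m=\min\{c\sigma,\ c(1-\alpha)/(1-c\rho)\}$, the function $\Phi$ is continuous and strictly increasing, with $\Phi(1)=1$. Let $R$ be the root of $\Phi=2$ in $(1,1/\alpha)$, or $R=1/\alpha$ if there is none. Then $c^*\le R\le\min\{3-2\alpha,1/\alpha\}$.

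We now state the earlier guarantees in our notation. The bound for $\mathsf{CHASE}^{\rm lk}$ [1, Theorem 4] is the root of $m+w\mu=2$. The bound for CHASEpp with threshold $\lambda\in[0,\beta]$ [2, Theorem 1] is the larger of
$$R_{\rm off}=\frac{\omega+\lambda}{\omega+\rho\lambda},\qquad R_{\rm on}=1+\max_{q\in\{0,\omega\}}\frac{(1-\alpha)(2\beta-q)}{\beta+(2\omega-q+\rho\lambda)\frac{1-\alpha}{1-\rho}}.$$

**Corollary 1.** *If $c<1/\alpha$ is the bound for $\mathsf{CHASE}^{\rm lk}$, or the bound for CHASEpp with any threshold, then $R<c$.*

*Proof.* The inequality $R_{\rm off}\le c$ says that $\lambda\le\sigma\omega$. Insert this into $R_{\rm on}\le c$ and use $\mu(1+\rho\sigma)=\sigma$. The result is
$$m+w\big(\min\{1,\mu\}+\sigma\big)\ge2. \tag{5}$$
The bound of [1] also satisfies (5), because $\sigma\ge\mu$. Since $m\le\bar m<c$, inequality (5) implies $\Phi(c)>2$. ∎

### 3.3 Short Look-ahead Windows

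Our lower bound repeats a single input on which every startup time is a bad choice.

**Definition 1.** A *$c$-trap* is an input on an interval $[0,T]$ such that

- **(T1)** $Z(T)>c\,(\beta+C(T))$, that is, $Q(T)>c\beta$;
- **(T2)** $S(t)+\beta-\omega>\varepsilon J(\min\{t+\omega,T\})$ for all $t\in[0,T]$.

**Theorem 2.**

*(a) If $c>1$ and a $c$-trap exists, then $c^*>c$.*

*(b) If $2-\rho\le c<1/\alpha$ and no $c$-trap exists, then tCHASE$(c)$ is $c$-competitive.*

*Consequently, if $2-\rho\le c^*<1/\alpha$, then $c^*$ is the least $c\ge2-\rho$ with no $c$-trap, and tCHASE$(c^*)$ has competitive ratio exactly $c^*$.*

*Proof.* See Appendix B. ∎

**Remark.** The threshold $2-\rho$ is the point at which $k$ becomes $\omega$. From there on, (T2) is essentially the negation of the commit test (3). An input that defeats tCHASE can then be used to defeat every deterministic algorithm.

**Corollary 2.** *We have $2-\rho<c^*<1/\alpha$ in each of the following cases:*

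- *$\alpha\le1/3$ and $w<1/6$;*
- *$\alpha<1/2$ and $w<(D-1)/(D^2+D)$, where this bound is positive.*

*For fixed parameters with $2-\rho\le c^*<1/\alpha$, the value $c^*$ can be computed to within $\gamma$ using a number of arithmetic operations polynomial in $1/\gamma$.*

*Proof.* See Appendix B. ∎

The worst case over all capacities has an explicit description. Varying $L$ changes $\alpha\in(\rho,1)$ and leaves $\rho$ and $w$ fixed.

**Theorem 3.** *Let $c\ge2-\rho$ and $c\rho<1$. Define $Z_0=0$ and $\varepsilon Z_{j+1}=\beta-(j+1)\omega+(1-\rho)Z_j$. Then $c^*\le c$ for every capacity $L$ if and only if*
$$(1-c\rho)Z_j-cj\omega\ \le\ r_\infty:=(c-2)\beta+\omega+c\rho\sigma\omega\qquad\text{for all }j\ge0. \tag{6}$$
*In particular, for fixed $\rho<1/2$ and $w\to0$,*
$$\sup_Lc^*=3-2\rho-2(1-\rho)\,w\log_2(1/w)+O(w).$$

*Proof.* See Appendix C. ∎

### 3.4 Long Look-ahead Windows

**Theorem 4.** *For $w\ge1/2$,*
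$$\frac{1-\rho}{2w+3(1-\rho)/(1-\alpha)}\ \le\ c^*-1\ \le\ R-1\ \le\ \frac{1-\rho}{2w}.$$

*Proof.* See Appendix D. ∎

**Remark.** By (5), the bound for CHASEpp exceeds 1 by at least $(1-\rho-o(1))/w$. For long windows, it therefore needs about twice the look-ahead to match the guarantee of tCHASE.

## 4 Multiple Generators and Slotted Time

In slotted time, inputs and decisions are constant on slots of length $\xi$, and $\omega$ is a multiple of $\xi$. As in [1], the algorithm sees the current slot and a further time $\omega$.

**Theorem 5.**

*(a) For every $N\ge1$, a $c$-competitive algorithm for SP yields one for the model of Sec. 2.1 with the same window, and conversely. This holds in both continuous and slotted time.*

*(b) Every ratio achieved in continuous time is achieved in slotted time. No deterministic slotted algorithm has ratio below $c^*/[(1+2\xi/\beta)(1+\xi/\omega)]$.*

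*Proof.* See Appendix E. ∎

## 5 Numerical Evaluations

Table 2 evaluates the worst-case guarantees at the parameters of [1], with the generators treated as fast-responding. These parameters give $\rho\approx0.193$, $\alpha\approx0.332$ and $\beta/c_m\approx12.73$ hours.

| Window (hours) | 2 | 3 | 6 | 12 | 24 |
|---|---|---|---|---|---|
| $\mathsf{CHASE}^{\rm lk}$ [1] | 2.18 | 2.12 | 1.96 | 1.75 | 1.52 |
| CHASEpp [2] | 2.05 | 1.94 | 1.72 | 1.50 | 1.31 |
| tCHASE, bound $R$ | 2.00 | 1.87 | 1.60 | 1.35 | 1.19 |
| tCHASE, condition (B) with $t_0=0$ | 1.97 | 1.81 | 1.57 | – | – |

*Table 2: Guaranteed ratios, to two decimals.*

Condition (B) is quick to check. By (4), $\mu(q_{j+2}-q_{j+1})=q_{j+1}-q_j-\varepsilon\mu\omega$, so once the sequence $q_j$ decreases, it keeps decreasing.

At these parameters, Corollary 2 shows that tCHASE$(c^*)$ is exactly optimal in continuous time for every window of up to 2.1 hours.

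## 6 Related Work

The closest works are [1] and [2]. From Lu et al. [1] we take the model, the capped cost difference, the use of its lower boundary as a shutdown signal, and the layering of demand. Menati et al. [2] introduced a test on the cumulative saving within the window. Their ratio $R_{\rm off}$ contains the break-even rate that we call $\sigma$. They also treat generators of unequal capacity, which we do not.

Hajiesmaili et al. [3] study randomization and interval forecasts for the same problem. Albers and Quedenfeld [4] give optimal ratios for discrete data-center right-sizing. They show that a fixed number of look-ahead slots does not help in that setting, where per-slot costs can be arbitrarily small. Look-ahead algorithms for fractional problems with switching costs appear in [5, 6].

SP is a two-state metrical task system [7], and within a phase $J$ is its work function. Fixing a target ratio and acting to secure it is in the spirit of the threat-based policies of El-Yaniv et al. [8]. Comparing an algorithm with an average of offline schedules, as in Appendix B, is a classical technique [7, 9].

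## 7 Conclusion

For identical fast-responding generators with exact look-ahead, tCHASE improves every nontrivial guarantee of $\mathsf{CHASE}^{\rm lk}$ and CHASEpp. In continuous time it is an optimal deterministic algorithm when $2-\rho\le c^*<1/\alpha$, and it has the optimal leading term for long windows.

The exact value of $c^*$ below $2-\rho$ remains open. We expect that an optimal algorithm in that range must sometimes shut down before the natural end of a phase is visible, even after committing.

## Appendix A: Proof of Theorem 1

The tests in Algorithm 1 are closed conditions on $t$, so there is a first time at which one applies. Each phase lasts at least $\omega$ or contains a step of the input, so there are finitely many phases.

Call a phase *stalled* if $E>\omega$ and neither Close nor Commit applies at any $t<E-\omega$.

**Lemma 2.** *A phase that is not stalled, and is closed at time $\ell$, costs at most $cC(\ell)$.*

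*Proof.* If $E\le\omega$, the cost is at most $J(E)=C(E)$. For Close, the claim is the test itself.

Suppose Commit is executed at time $t$, and let $s=t+\omega$. For any $v\in[E-\omega,E]$, the algorithm may stay on until $v$ and then stay off. Its cost is therefore at most
$$Z(E)+\beta-S(v)+S(t)=J(E)+S(t)+\beta-\big(S(v)-U(E)\big).$$
By (3), it suffices to find such a $v$ with
$$S(v)-U(E)+\varepsilon\big(J(E)-J(s)\big)\ge\min\{H(s),k\}. \tag{7}$$

Let $v_0=\max\{s,E-\omega\}$. If $U(E)>U(v_0)$, let $v$ maximize $S$ on $[v_0,E]$. Then $S(v)-U(E)=\beta\ge H(s)$, which gives (7).

Otherwise take $v=v_0$, so that $S(v)-U(E)=H(v)$. If $v=s$, then (7) holds. If $v=E-\omega>s$, then $0\le H(v)\le\omega$ and
$$J(E)-J(s)\ge J(E)-J(v)=Z(E)-Z(v)=\frac{\omega-H(v)}{1-\rho}.$$
The left side of (7) is then at least $H(v)+\mu(\omega-H(v))\ge k$. ∎

By Lemmas 1 and 2, it remains to show that a stalled phase costs at most $cJ(E)=cC(E)$. If $U(E)=0$, staying off costs $J(E)$. If $U(E)>0$, let $u$ maximize $S$ on $[0,E]$. The algorithm may stay off, or run from any $t\in[E-\omega,u]$ until $u$. Hence
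$$\text{cost}\le J(E)+U(E),\qquad \text{cost}\le J(E)+S(t)\quad\text{for }t\in[E-\omega,u]. \tag{8}$$
In this case we also have $U(E)=S(u)-\beta$ and $J(E)\ge J(u)=\beta+C(u)$.

### Condition (A)

We show that no phase stalls. Suppose $E>\omega$ and Close fails at $t=0$. Then $Z(\omega)\ge J(\omega)>cC(\omega)$, so $Q(\omega)>0$ and $H(\omega)>\varepsilon C(\omega)$. By (2),
$$\varepsilon C(t)=\sigma t+(1/\theta-1)\,Q(t). \tag{9}$$
It follows that $H(\omega)>\varepsilon C(\omega)\ge\sigma\omega\ge k$. Therefore
$$\varepsilon J(\omega)=\varepsilon C(\omega)+\varepsilon H(\omega)\ge c\sigma\omega\ge\beta-k,$$
and Commit applies at $t=0$.

### Condition (B)

We may assume that (A) fails. Put
$$d=\omega\,\frac{D-\sigma}{D+1}=\omega\,\frac{1-c\alpha}{1-c\rho}.$$
Then
$$r=\varepsilon(\beta-d)-(\beta-k-\sigma\omega). \tag{10}$$
We have $r\ge q_0=(1-c\alpha)Mt_0\ge0$. The failure of (A) gives $\beta-k-\sigma\omega>\varepsilon\sigma\omega$. Together with (10), these imply
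$$\beta-d>\sigma\omega\ge k,\qquad r\le\varepsilon(\beta-d). \tag{11}$$

Fix a stalled phase. For $t\le t_0$ we have $Q(t)\le(1-c\alpha)Mt\le r$.

**Step 1: $Q(t_j)\le r$ whenever $t_j<E$.** Suppose $s=t_{j+1}<E$ is the first violation. Both Close and Commit fail at $t_0,\dots,t_j$.

*Case 1: $U(s)=0$.* Then $J=Z$ and $H=S$ on $[0,s]$. For $i\le j$, the failure of Close at $t_i$ gives $Q(t_{i+1})>0$, and hence $H(t_{i+1})>\sigma\omega\ge k$. The failure of Commit then gives
$$\varepsilon Z(t_{i+1})<\beta-k+(1-\rho)Z(t_i)-t_i .$$
Induction from $Z(t_0)\le Z_0$ yields $Z(s)\le Z_{j+1}$. So $Q(s)\le q_{j+1}\le r$, a contradiction.

*Case 2: $U(s)>0$.* For $i\le j$, the inequalities $Q(t_i),Q(t_{i+1})\le Q(s)$ and (2) give
$$S(t_i)\le S(s)-\sigma\omega,\qquad S(t_{i+1})\le S(s).$$
For $x\in[t_i,t_{i+1}]$, we have both $S(x)\le S(t_i)+D(x-t_i)$ and $S(x)\le S(t_{i+1})+t_{i+1}-x$. Averaging these with weights $1$ and $D$ gives
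$$S(x)\le\frac{S(t_i)+DS(t_{i+1})+D\omega}{D+1}\le S(s)+d .$$
For $x\le t_0$, the inequality $Q(x)<Q(s)$ gives $S(x)\le S(s)$. Thus $H(s)\ge\beta-d>k$.

The failure of Commit at $t_j$ now implies
$$S(t_j)+\beta-k>\varepsilon C(s)+\varepsilon(\beta-d).$$
By (2), $S(t_j)\le\sigma t_j+r/\theta$. By (9), $\varepsilon C(s)\ge\sigma s+r/\theta-r$. Hence $r>\varepsilon(\beta-d)-(\beta-k-\sigma\omega)$, contradicting (10).

**Step 2: the cost of the phase.** Assume $U(E)>0$, and let $t_j$ be the first point of the sequence with $t_j\ge E-\omega$. Either $j=0$ or $t_j<E$, so $Q(t_i)\le r$ for all $i\le j$.

If $u>t_j$, then (11) gives
$$S(t_j)=Q(t_j)+\varepsilon C(t_j)\le\varepsilon(\beta+C(u))\le\varepsilon J(E).$$

Suppose instead that $u\le t_j$. The slope of $Q$ lies in $[-c,\theta(D-\sigma)]$. On an interval of length $\omega$ with $Q\le r$ at both ends, we therefore have
$$Q\le r+\omega\,\frac{c\,\theta(D-\sigma)}{c+\theta(D-\sigma)}=r+cd .$$
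So $Q(u)\le r+cd\le c\beta$ by (11). It follows that
$$U(E)=Q(u)+\varepsilon C(u)-\beta\le\varepsilon J(E).$$

In both cases, (8) bounds the cost by $cJ(E)$.

### Condition (C)

If $m\le1$, then (C) is the same as (A). So assume that $m>1$ and that (A) fails. We verify (B). Choose $t_0>0$ so that $Y_0=Dt_0$ satisfies
$$(m-1)Y_0=\beta-k-c\sigma\omega. \tag{12}$$

With $Y_j=(1-\rho)Z_j-t_j$, recursion (4) becomes $\mu(Y_{j+1}+t_{j+1})=\beta-k+Y_j$. By (1) and (12),
$$\mu\big(Y_0+(j+1)\sigma\omega+t_{j+1}\big)=mY_0+(j+1)c\sigma\omega\ge\beta-k+Y_0+j\sigma\omega .$$
Induction gives $Y_j\le Y_0+j\sigma\omega$. Since $q_j=\theta(Y_j-\sigma t_j)$, we obtain $q_j\le q_0=(1-\alpha m)Y_0$.

Finally, let $G=\beta-Y_0-c\sigma\omega/m$. Substituting (12) gives
$$r-q_0=\varepsilon G,\qquad \beta\,(\Phi(c)-2)=(m-1)G .$$
Thus (C) implies $q_0\le r$, and (B) holds. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 2

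### Part (a)

Fix a $c$-trap. By continuity and compactness, (T1) and (T2) hold with some common slack $\gamma>0$. Fix a deterministic algorithm.

**Step 1: constructing the input.** Round $i$ starts at a time $\tau_i$ at which the algorithm is off. The input before $b_i=\tau_i+\omega$ is already fixed. We set $\tau_1=-\omega$ and regard the algorithm as off before time 0.

From $b_i$, present a copy of the trap followed by zero demand. There are two outcomes.

- The round is *complete* if the algorithm stays off throughout $[\tau_i,b_i+T]$. Set $\tau_{i+1}=b_i+T$.
- Otherwise the round is *interrupted*. The algorithm first turns on at a time $b_i+t$ with $-\omega<t\le T$. Cut the copy at length $\min\{t+\omega,T\}$ and continue with zero demand. Let $\tau_{i+1}$ be the next time at which the algorithm is off. If there is no such time, its cost is infinite and we are done.

Neither the cut nor the next copy changes any input visible at the decision that triggered it. So $n$ rounds, followed by zero demand, define one consistent input.

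**Step 2: two offline schedules.** Schedule $\mathcal A$ is on throughout $[0,b_{n+1})$, except during the zero-demand gap after each complete copy. Schedule $\mathcal B$ follows the schedule defining $J$ on each copy, cut or not, and is off elsewhere.

Assign to round $i$ all running costs on $[b_i,b_{i+1})$. Also assign to it:

- the startup of $\mathcal B$ on its copy, if there is one;
- the algorithm's interrupting startup, if the round is interrupted;
- a restart of $\mathcal A$, if the round is complete.

Call the resulting costs ${\rm ALG}_i$, $\mathcal A_i$ and $\mathcal B_i$.

In a complete round, ${\rm ALG}_i\ge Z(T)$ and $\mathcal A_i,\mathcal B_i\le\beta+C(T)$.

In an interrupted round, put $t^+=\max\{t,0\}$. Within $[b_i,b_{i+1})$, the algorithm is off on $[b_i,b_i+t^+)$ and on a subset of $[\tau_{i+1},b_{i+1})$, and is on elsewhere. The latter interval has length $\omega$, and $\delta\ge-1$. Hence
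$${\rm ALG}_i-\mathcal A_i\ge\beta+S(t^+)-\omega,\qquad \mathcal B_i\le J(\min\{t^++\omega,T\}).$$

By (T1) and (T2), every round satisfies ${\rm ALG}_i\ge\mathcal A_i+\varepsilon\mathcal B_i+\gamma$. Sum over the rounds and account for the first startup of $\mathcal A$. This gives
$${\rm ALG}\ge c\cdot{\rm OPT}+n\gamma-\beta .$$
Taking $n$ large shows that the algorithm is not $c$-competitive. The same trap is a $c'$-trap for some $c'>c$, so $c^*>c$.

### Part (b)

Here $\sigma\ge\mu\ge1$ and $k=\omega$. Suppose tCHASE$(c)$ is not $c$-competitive. By Lemmas 1 and 2, some stalled phase costs more than $cJ(E)$. Condition (A) excludes stalled phases, so
$$\beta>\omega+c\sigma\omega\ge(c+1)\omega>2\omega. \tag{13}$$

Let $u$ maximize $S$ on this phase. By (8), we have $U(E)>\varepsilon J(E)$, and $S(t)>\varepsilon J(E)$ for all $t\in[E-\omega,u]$. We show that the input on $[0,u]$ is a $c$-trap.

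For (T1), the inequality $S(u)-\beta=U(E)>\varepsilon(\beta+C(u))$ gives $Q(u)>c\beta$.

For (T2), the case $t\ge E-\omega$ follows from $S(t)>\varepsilon J(E)$ and $\beta>\omega$. So let $t<E-\omega$ and $s=t+\omega$. Since $J$ is nondecreasing, it suffices to prove that $\varepsilon J(s)<S(t)+\beta-\omega$.

If $H(s)\ge\omega$, this is exactly the failure of Commit.

If $H(s)<\omega$, then $H<2\omega<\beta$ throughout $[t,s]$. Hence $U(s)=U(t)\le S(t)$. The failure of Close gives $Z(s)>cC(s)$, that is, $J(s)+U(s)>c\,(J(s)-H(s))$. By (13),
$$\varepsilon J(s)<U(s)+cH(s)<S(t)+c\omega<S(t)+\beta-\omega .$$
This proves (b).

For the final statement, (a) shows that there is no $c^*$-trap, so (b) applies at $c^*$. Part (b) also shows that a $c$-trap exists for every $c\in[2-\rho,c^*)$. ∎

### Proof of Corollary 2

**The two ranges.** In both cases $\alpha<1/2$, so $2-\rho<1/\alpha$ and $c^*\le3-2\alpha<1/\alpha$. Take $c=2-\rho$, which gives $\mu=1$ and $\sigma=1/(1-\rho)$.

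Consider a constant input with $\delta=x$, where $\sigma<x\le D$. By (2), condition (T1) holds for large $T$. On $t\ge-\omega$, the function $xt-\varepsilon J(t+\omega)$ has slope $-1$ until $t+\omega=\beta/x$, and slope $\theta(x-\sigma)>0$ afterwards. Its minimum is $-x\omega-\beta/x$. So (T2) holds if
$$(x+1)\,w<1-1/x .$$

If $\alpha\le1/3$, then $\sigma<2\le D$, and we take $x=2$. If $\alpha<1/2$, then $D>\sigma\ge1$, and we take $x=D$. Theorem 2(a) gives $c^*>2-\rho$ in both cases.

**Computing $c^*$.** Choose a grid whose step $\xi$ divides $\omega$. A *grid trap* is an input that equals $0$ or $M$ on each step, satisfies (T1), and satisfies (T2) with slack $cM\xi$ at the grid points. The difference between the two sides of (T2) is $cM$-Lipschitz, so a grid trap is a trap.

Conversely, suppose $2-\rho\le c$ and $c+\gamma<c^*<3$. The proof of (b) gives a $(c+\gamma)$-trap on which $S\ge0$ and $J\ge C$, and it gives $\beta-\omega>\beta/2$. Viewed as a $c$-trap, it has slack at least $\gamma\beta$ in (T1) and at least $\gamma\beta/4$ in (T2).

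If this trap is longer than $T'=4\beta/\gamma$, cut it at $T'$. Condition (T2) persists. At $t=T'$ it gives $S(T')+\beta>(\varepsilon+\gamma)C(T')$. Hence $Q(T')>\gamma T'-\beta=3\beta$, and (T1) keeps its slack.

Now round the length down to the grid, and round $Z$ down to multiples of $M\xi$ at grid points. Every term changes by $O(\xi)$. For a suitable $\xi=\Theta(\gamma)$, the result is a grid trap with $O(\gamma^{-2})$ steps.

To search for a grid trap of a given length $T$, treat the grid values of $Z$ as unknown multiples of $M\xi$. With $t'=\min\{t+\omega,T\}$, the constraints other than (T1) are $Z(0)=0$ and
$$Z(t)\le Z(t+\xi),\qquad Z(t+\xi)\le Z(t)+M\xi,$$
$$\varepsilon Z(t')\le S(t)+\varepsilon U(t')+\beta-\omega-cM\xi .$$
Each displayed constraint bounds one unknown from above by a nondecreasing function of the unknowns.

Start from $Z(t)=Mt$, and repeatedly lower by $M\xi$ any unknown that violates its bound. The current values always dominate every solution. After polynomially many steps, either a value is negative and there is no solution, or we reach the greatest solution. It suffices to test (T1) on that solution.

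Run this search for every length up to $4\beta/\gamma$ and for $c=2-\rho+i\gamma$, $i=0,1,\dots$. The first $c$ with no grid trap is within $\gamma$ of $c^*$. ∎

## Appendix C: Proof of Theorem 3

**Sufficiency.** If $c\ge1/\alpha$, stay off. Otherwise (6) implies condition (B) with $t_0=0$, because $k=\omega$ and $r\ge r_\infty$.

**Necessity.** Write $q_j$ for the left side of (6), and let $i$ be the first index with $q_i>r_\infty$. If $i\ge1$, then $q_i>q_{i-1}$, so $Z_i>Z_{i-1}$. The identity
$$\varepsilon(Z_{j+2}-Z_{j+1})=(1-\rho)(Z_{j+1}-Z_j)-\omega$$
then gives $Z_0<\dots<Z_i$.

We modify the sequence in two ways.

- For $j<i$, replace $\beta$ in the recursion by a slightly smaller number. This preserves monotonicity and $q_i>r_\infty$.
- For $j\ge i$, set $Z_{j+1}=Z_j+c\omega/(1-c\rho)+\gamma$, where $\gamma>0$ satisfies $\varepsilon\rho\gamma<q_i-r_\infty$. Then $q_j$ increases linearly for $j\ge i$.

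The modified sequence satisfies, for every $j$,
$$\beta-\omega+(1-\rho)Z_j-j\omega>\varepsilon\min\{Z_{j+1},\ \beta+j\omega+\rho Z_{j+1}\}. \tag{14}$$
For $j<i$, this follows from the first term of the minimum. For $j\ge i$, the second term leaves slack $q_j-r_\infty-\varepsilon\rho\gamma>0$.

Choose $n$ with $q_n>c\beta$, take a small $\xi>0$, and put $T=n(\omega+\xi)$. For $0\le j<n$, place a constant burst with integral $Z_{j+1}-Z_j$ on $[j(\omega+\xi),\,j(\omega+\xi)+\xi)$. Set $z=0$ elsewhere.

Given $t\in[0,T]$, let $j\ge0$ be least with $t\le j(\omega+\xi)+\xi$. All bursts before burst $j$ have ended by time $t$, and no later burst starts before $t+\omega$. Therefore
$$S(t)\ge(1-\rho)Z_j-j\omega-(n+1)\xi,$$
$$J(t+\omega)\le\min\{Z_{j+1},\ \beta+j\omega+(n+1)\xi+\rho Z_{j+1}\}.$$
Also $Q(T)=q_n-cn\xi$. By (14), this input is a $c$-trap for small $\xi$. It is admissible once $M=LP$ is large enough, and Theorem 2(a) then gives $c^*>c$.

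**The expansion.** For $\rho<1/2$, the test applies to all $c$ near $3-2\rho$, that is, to all $\mu$ near 2. The recursion has the solution
$$(1-\rho)Z_j=A(1-\mu^{-j})-\frac{j\omega}{\mu-1},\qquad A=\frac{\beta}{\mu-1}+\frac{\omega}{(\mu-1)^2}.$$
Using $\theta=c-\mu$, we get
$$q_j=\theta A(1-\mu^{-j})-\frac{\varepsilon\mu}{\mu-1}\,j\omega .$$
This is largest at $j=\log_\mu(1/w)+O(1)$. Since $r_\infty=(\varepsilon-1)\beta+O(\omega)$, we have, uniformly for $\mu$ near 2,
$$\max_jq_j-r_\infty=\frac{\varepsilon\beta}{\mu-1}\Big(2-\mu-\mu w\log_\mu(1/w)+O(w)\Big).$$
The sign changes at $\mu=2-2w\log_2(1/w)+O(w)$. Substituting into $c=1+(1-\rho)\mu$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Let $c=1+(1-\rho)/(2w)$. We may assume $c<1/\alpha$. Then $\mu=1/(2w)\le1$ and $c\sigma\ge\mu$, so
$$\Phi(c)\ge\bar m+\frac{2w\mu}{\bar m}=\bar m+\frac1{\bar m}\ge2 .$$
Hence $R\le c$.

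**Lower bound.** Consider two inputs. Both have $\delta=D$ for time $\beta/(2D)$, followed by $\delta=0$ for time $\omega$. The first then ends. The second continues with $\delta=D$ for time $\beta/D$ and then ends. On either input, OPT is at most the cost of staying off on the second, which is
$$\bar Z=\frac{\omega}{1-\rho}+\frac{3\beta}{2(1-\alpha)}.$$

An algorithm behaves identically on the two inputs up to time $\beta/(2D)$.

- If it starts by then, it pays $\beta$ on the first input and saves at most $\beta/2$. It therefore exceeds OPT by at least $\beta/2$.
- If it does not, the savings remaining on the second input total $\beta$, so it pays at least $\bar Z$. Running from time 0 costs $\bar Z-\beta/2$.

In both cases its ratio is at least $1+\beta/(2\bar Z)$, which is the stated bound. ∎

## Appendix E: Proof of Theorem 5

### Part (a)

We use the layering argument of [1]. At a fixed time, the external cost avoided by the marginal unit of output at level $x$ is
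$$f(x)=p\,\mathbf 1[x<a]+\eta c_g\,\mathbf 1[\eta x<h]\in[0,P].$$
This function is nonincreasing. For $1\le n\le N$, define
$$z_n=\frac1{1-\rho}\int_{(n-1)L}^{nL}[f(x)-c_o]^+\,dx\in[0,M],\qquad \delta_n=(1-\rho)z_n-1 .$$
Then $\delta_1\ge\dots\ge\delta_N$. Since $[f-c_o]^+\le(1-\rho)f$, the remainder $z_0=pa+c_gh-\sum_{n\ge1}z_n$ is nonnegative. With $i$ generators on, the least cost rate is
$$z_0+\sum_{n=1}^Nz_n-\sum_{n=1}^i\delta_n .$$

Let generator $n$ run the SP algorithm on input $z_n$, and dispatch output optimally. Because the $\delta_n$ are ordered, the total cost is at most $\int z_0$ plus the sum of the $N$ costs in SP.

An offline schedule can be relabeled so that the active generators are always $1,\dots,i$, without adding startups. Its cost is therefore at least $\int z_0$ plus the sum of the $N$ optima of SP. So the ratio $c$ is preserved.

Conversely, realize an input $z$ of SP by $p=P_{\max}$, $a=z/P$ and $h=\eta a$. Turn the single generator on whenever any of the $N$ generators is on. This does not increase the online cost, and the optimum with $N$ generators is at most that of SP.

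### Part (b)

By (a), it suffices to consider SP. At the start of a slot, a slotted algorithm knows enough input to simulate a continuous algorithm throughout that slot. It uses the cheaper of the states taken by the simulation in the slot. This increases neither the running cost nor the number of startups. The slotted optimum is at least the continuous one, so the ratio is preserved.

Conversely, take a $c$-competitive slotted algorithm and feed it the slot averages of a continuous input. This needs a window of length $\omega+\xi$. Averaging does not change the cost of a schedule that is constant on slots. Extending each on-interval of the continuous optimum to slot boundaries adds at most $2\xi$ per startup. We thus obtain a continuous algorithm with window $\omega+\xi$ and ratio at most $c(1+2\xi/\beta)$.

Compress time by the factor $1+\xi/\omega$. This gives the same ratio with window $\omega$ and startup cost $\beta/(1+\xi/\omega)$. Using that algorithm with startup cost $\beta$ loses at most a factor $1+\xi/\omega$. Hence $c^*\le c(1+2\xi/\beta)(1+\xi/\omega)$. ∎
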